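# Which Sampling Schedules Make Cost-Sensitive Online Active Learning Converge?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The CSOAL algorithm of Zhao and Hoi requests a label with probability $\delta_t/(\delta_t+|p_t|)$, where $p_t$ is the current score. Its most label-efficient reported version uses the heuristic schedule $\delta_t=\delta_0/(t+1)$, for which no guarantee was given. We ask which schedules make the classifier converge, and how many labels they consume. For i.i.d. data with smooth overlapping classes and a nondegenerate risk, we answer both questions for every nonincreasing schedule. The classifier converges almost surely to a local minimum of the true misclassification cost if and only if
$$\sum_t\delta_t\ln(2+1/\delta_t)=\infty\qquad\text{and}\qquad\sum_t\delta_t^{1+\varepsilon}<\infty\ \text{ for every }\varepsilon>0.$$
Thus $1/t$ is the only power law that works. We also find the order of the number of labels for every schedule, and its exact asymptotics for every schedule satisfying the criterion. The heuristic schedule uses an explicit constant times $(\ln T)^{4/3}$ labels in $T$ rounds.

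**Keywords:** Cost-Sensitive Learning, Online Active Learning, Uncertainty Sampling, Stochastic Approximation

## 1. INTRODUCTION

In tasks such as malicious URL detection, labels are expensive and the two kinds of error have different costs. Zhao and Hoi [12] addressed both difficulties with Cost-Sensitive Online Active Learning (CSOAL), which combines a passive-aggressive update with a randomized query rule. Their bounds treat a constant sampling factor $\delta$. In a remark, they proposed multiplying it by $t/(t+1)$ in round $t$. In their experiments this variant matched the best fully supervised competitor with about 0.5% of the labels.

That decay looks like one of many reasonable choices. One might expect $t^{-3/4}$ to work as well, by analogy with the Robbins–Monro conditions. It is also unclear why any schedule should give convergence on noisy data. The updates have no decaying learning rate, and they come from a hinge loss that is not calibrated for the cost.

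We show that every nonincreasing schedule has exactly one of three outcomes, with probability one:

- If the first condition in the abstract fails, the learner stops querying and freezes at a classifier that is not a critical point of the cost.
- If both conditions hold, the classifier converges to a local minimum of the cost. No linear model for the labels is assumed. If the cost-optimal rule happens to be linear, it is the limit.
- If the second condition fails, the classifier never converges.

The classification does not depend on the distribution, the dimension or the costs. The mechanism is that the norm of the weight vector acts as an inverse learning rate. Queries near the decision boundary increase the norm, and rare queries of confident mistakes reduce it. The balance between these effects also determines the number of labels.

Section 2 discusses earlier work, and Section 3 sets up the problem. Section 4 contains the theorems and proofs. Section 5 applies them to particular schedules, and Section 6 concludes.

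## 2. RELATED WORK

### 2.1 Online Active Learning

The query rule is due to Cesa-Bianchi, Gentile and Zaniboni [2], and the update derives from Crammer et al. [3]. The worst-case analyses in [2, 12] bound mistakes and do not determine how the number of labels grows. Raj and Bach [10] prove rates for the same query rule with a constant factor, mainly on separable data. Liu and Li [7] identify the "equivalent loss" that gradient updates follow under a fixed query rule.

The closest result is by Mussmann and Liang [8], and the observation that sampling near the boundary turns surrogate updates into gradient steps on the zero-one loss is taken from their paper. They study retraining with a fixed query window. Assuming that the iterates stay bounded, they show that a randomly selected iterate approaches stationarity of a *smoothed* loss in probability. For a different update rule, we obtain almost sure convergence of the last iterate to a local minimum of the *exact* cost. We make no assumption on the iterates, and our condition is also necessary.

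Decaying query rules have been studied in other models. Kabashima and Shinomoto [5] design incremental algorithms for locating a noisy decision boundary. Cui, Mignacco and Mori [4] study schedules for noiseless Gaussian data in a high-dimensional limit, where they find a hard threshold of order $1/t$ and logarithmically many queries. We know of no earlier characterization of the convergent schedules under noise, or of their label counts.

### 2.2 Stochastic Approximation

It is classical that steps of size $o(1/\ln n)$ average out bounded noise almost surely, and Steps 1 and 2 in the proof of Theorem 2 follow that method [1, 6]. That noise repels a process from unstable equilibria goes back to Pemantle [9]. Here the step sizes are random and are produced by the algorithm, so the main work is to determine them. We give direct proofs, using only standard martingale theorems.

## 3. FRAMEWORK OF CSOAL WITH A SAMPLING SCHEDULE

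### 3.1 Problem Formulation

As in [12], instances lie on the unit sphere $\mathbb S\subset\mathbb R^d$. We take $d\ge3$. A false negative costs $\rho_{+1}=\rho\ge1$ and a false positive costs $\rho_{-1}=1$. The cost and the mistake rate of $\theta\in\mathbb S$ are
$$R(\theta)=\mathbb E\big[\rho_y\,\mathbb I(y\,\theta\cdot x\le0)\big],\qquad \mu(\theta)=\mathbb P(y\,\theta\cdot x\le0).$$
The population versions of both measures in [12], the weighted cost and the weighted sum of sensitivity and specificity, are affine functions of $R$ for a suitable $\rho$. We assume the following throughout.

**ASSUMPTION 1.** The examples are i.i.d., and $\mathbb P(x\in A,\,y=\pm1)=\int_Af_{\pm1}$ for strictly positive $C^2$ functions $f_{\pm1}$ on $\mathbb S$.

**ASSUMPTION 2.** Every critical point of $R$ on $\mathbb S$ has a nonsingular Hessian.

Then $\mu$ is bounded away from zero, and $R$ has finitely many critical points. Assumption 2 is generic: adding $a\cdot x$ to $f_{+1}$ adds a multiple of $a\cdot\theta$ to $R$, so by Sard's theorem it holds for almost every small $a$.

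We write integrals over the decision boundary as
$$\langle\varphi\rangle_\theta=\sum_{y=\pm1}\int_{\mathbb S\cap\theta^\perp}\varphi(x,y)f_y(x)\,dx,\qquad b(\theta)=\langle1\rangle_\theta,\qquad v(\theta)=\frac{\langle\rho_y^2\rangle_\theta}{b(\theta)}.$$

**PROPOSITION 1.** *The cost $R$ is $C^3$, and its gradient on the sphere is $\nabla R(\theta)=-\langle\rho_y\,y\,x\rangle_\theta$.*

PROOF. Up to a constant, $R(\theta)=-\int_{\theta\cdot x>0}(\rho f_{+1}-f_{-1})$. Moving $\theta$ in a tangent direction $a$ moves the boundary of this hemisphere outward with speed $a\cdot x$, which gives the formula. Parametrizing the boundary by a rotation that depends smoothly on $\theta$ shows that $\nabla R$ is $C^2$. □

### 3.2 The Algorithm

**Algorithm 1** (CSOAL [12] with a schedule).

- **Input:** $C\ge\rho$ and a deterministic sequence $\delta_1\ge\delta_2\ge\dots>0$. Start with $w_1=0$.
- **In round $t$:**
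  1. Compute $p_t=w_t\cdot x_t$ and predict its sign.
  2. Draw $Z_t\in\{0,1\}$ with mean $q_t=\delta_t/(\delta_t+|p_t|)$, and query $y_t$ if $Z_t=1$.
  3. Set $w_{t+1}=w_t+Z_t\tau_ty_tx_t$, where $\tau_t=\min\{C,\max(0,\rho_{y_t}-y_tp_t)\}$.

Write $r_t=\|w_t\|$ and $m_t=\mathbb I(y_tp_t\le0)$. The classifier is $\theta_t=w_t/r_t$, which is almost surely defined for all $t\ge2$. Put
$$N_T=\sum_{t\le T}Z_t,\qquad L_t=\ln(2+1/\delta_t),\qquad S_T=\sum_{t\le T}\delta_t,\qquad D_T=\sum_{t\le T}\delta_tL_t.$$

**Remark.** If $\eta=\mathbb P(y=1\mid x)$, the conditional mean of the loss $\max(0,\rho_y-yp)$ has slope $1-2\eta$ for $p\in[-1,\rho]$. The sign of its minimizer is therefore independent of $\rho$ (see Scott [11] on the calibration of such losses). Convergence to a minimum of $R$ cannot be explained by minimization of this surrogate.

## 4. ANALYSIS OF CONVERGENCE AND LABEL COMPLEXITY

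Positive constants $c,K$ may change from line to line. Unless stated otherwise, they depend only on $d,f_{\pm1},\rho,C,\delta_1$. We write $\mathbb E_t$ for expectation given the rounds before $t$, and $Q_t=\mathbb E_tZ_t$. Asymptotic statements about random quantities hold almost surely.

### 4.1 A Single Round

**LEMMA 1.** *Fix $w=r\theta$ and $0<\delta\le\delta_1$. Let $p=w\cdot x$, $q=\delta/(\delta+|p|)$, $Q=\mathbb Eq$ and $L=\ln(2+1/\delta)$.*

*(a) We have $rQ\le K\delta\,(L+\ln(1+r))$ and $(1+r)Q\ge c\,\delta L$.*

*(b) Let $r\ge2$ and $\delta\le1$, and fix a function $\varphi(x,y)$ that is Lipschitz in $x$. Then, uniformly in $\theta$,*
$$r\,\mathbb E[q\varphi]=2\delta\big(L\langle\varphi\rangle_\theta+O(\ln r)\big),\qquad r\,\mathbb E[q\min(|p|,1)]=O(\delta\ln r).$$

PROOF. The case $r=0$ is immediate. Otherwise put $h=\delta/r$, and write $x=s\theta+\sqrt{1-s^2}\,\omega$ with $\omega\in\mathbb S\cap\theta^\perp$. Then
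$$\mathbb E[q\varphi]=\int_{-1}^1\frac{h}{h+|s|}\,F(s)\,ds,\qquad F(s)=(1-s^2)^{\frac{d-3}2}\sum_y\int\varphi f_y\,d\omega.$$
The function $F$ is bounded, $F(0)=\langle\varphi\rangle_\theta$, and $|F(s)-F(0)|=O(|s|)$.

For $\varphi=1$ it is bounded below on $|s|\le1/2$, so $Q$ is within constant factors of $h\ln(1+1/h)$. This gives the first bound in (a). The second follows by replacing $r$ with $1+r$, which can only decrease $Q$.

For (b), the integral equals $2h\ln(1+1/h)F(0)+O(h)$, and $\ln(1+1/h)=L+O(\ln r)$. Finally, $\int_0^1(h/s)\min(rs,1)\,ds=h(1+\ln r)$. □

The squared norm changes by $r_{t+1}^2-r_t^2=Z_t\Delta_t$, where $\Delta=\tau^2+2\tau yp$. The step $\tau$ is 1-Lipschitz in $p$, equals $\rho_y$ at $p=0$, and is at least 1 on a mistake. When $|p|\ge C$, it equals $C$ on a mistake and 0 otherwise. These facts give
$$1-K|p|\le\Delta\le3C^2-2|p|m,\qquad|\Delta|\le K(1+|p|),\tag{1}$$
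$$\tau=\rho_y+O(\min(|p|,1)),\qquad\Delta=\rho_y^2-2C|p|m+O(\min(|p|,1)).\tag{2}$$
In particular $r_t^2\le3C^2N_{t-1}$. Since $|r_{t+1}-r_t|\le C$, the mean value theorem gives
$$r_{t+1}^3-r_t^3=\tfrac32\,r_tZ_t\Delta_t+O(Z_t|\Delta_t|).\tag{3}$$
We also use the cancellation that underlies the analysis in [2]. For $t\ge2$,
$$\mathbb E_t[Z_t(\delta_t+|p_t|)]=\delta_t,\qquad\mathbb E_t[Z_t(\delta_t+|p_t|)m_t]=\delta_t\,\mu(\theta_t).\tag{4}$$
Together, (1) and (4) give
$$Q_t-K\delta_t\le\mathbb E_t[Z_t\Delta_t]\le KQ_t-c\delta_t,\qquad \mathbb E_t[Z_t|\Delta_t|]\le K(Q_t+\delta_t).\tag{5}$$

### 4.2 The Number of Labels

**LEMMA 2.** *Suppose $D_\infty=\infty$. Then $N_T\to\infty$. Moreover, let $\varphi_t$ be a function of $(w_t,x_t,y_t)$ with $|\varphi_t|\le K(1+|p_t|)$. For $j\in\{0,1\}$,*
$$\sum_{t\le T}r_t^j\big(Z_t\varphi_t-\mathbb E_t[Z_t\varphi_t]\big)=o\big((S_T+N_T)^{1+j/2}\big).$$

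PROOF. If the queries stop, then $r_t$ is bounded, and $\sum Q_t=\infty$ by Lemma 1(a). By the conditional Borel–Cantelli lemma this event has probability zero.

Let $G_t=S_t+N_{t-1}$, which is predictable and increases to infinity. We have $q_tp_t^2\le\delta_tr_t$ and $r_t\le K\sqrt{G_t}$. So the $t$-th summand, divided by $G_t^{1+j/2}$, has conditional variance at most $K(Q_tG_t^{-2}+\delta_tG_t^{-3/2})$. Now
$$\mathbb E\sum_tQ_tG_t^{-2}\le\sum_{n\ge0}(\delta_1+n)^{-2}<\infty,\qquad\sum_t\delta_tS_t^{-3/2}<\infty.$$
The martingale with these normalized increments therefore converges, and Kronecker's lemma finishes the proof. □

**THEOREM 1.** *If $D_\infty<\infty$, there are almost surely finitely many queries. Otherwise, almost surely for all large $T$,*
$$c\,\big(S_T+D_T^{2/3}\big)\le N_T\le K\big(S_T+D_T^{2/3}\big).$$

PROOF. Let $D_\infty<\infty$. When $r_t\ge1/4$, Lemma 1(a) gives $Q_t\le K\delta_tL_t$, so finitely many queries occur in such rounds. A query with $r_t<1/4$ has $\tau_t\ge3/4$ and raises the norm above $1/2$. The next query, if any, is then of the first kind. Hence the total is finite.

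Now let $D_\infty=\infty$. Sum the increments of $r_t^2$, and apply (5) and Lemma 2 with $j=0$ to $\varphi_t=\Delta_t$ and $\varphi_t=1$. This gives
$$N_T-KS_T-o(S_T+N_T)\le r_{T+1}^2\le KN_T-cS_T+o(S_T+N_T).$$
Thus, eventually,
$$S_T\le KN_T,\qquad N_T\le K(r_{T+1}^2+S_T).\tag{6}$$
In the same way $\sum_{t\le T}Z_t|\Delta_t|=O(N_T)$. Lemma 2 with $j=1$ gives
$$\sum_{t\le T}Z_tr_t=\sum_{t\le T}Q_tr_t+o(N_T^{3/2}).$$
The left side is at most $KN_T^{3/2}$. Lemma 1(a) then yields $cD_T\le\sum_{t\le T}(1+r_t)Q_t\le KN_T^{3/2}$. With (6), this proves the lower bound.

For the upper bound, (3), the inequality $\Delta_t\le3C^2$ and Lemma 1(a) give
$$r_{T+1}^3\le KD_T+KS_T\ln(2+N_T)+o(N_T^{3/2})=KD_T+o(N_T^{3/2}).$$
Substituting into (6) completes the proof. □

### 4.3 The Norm of the Weight Vector

**LEMMA 3.** *Let $\Lambda_T=L_T+\ln T$. For every schedule, $\max_{t\le T}r_t\le K\Lambda_T$ for all large $T$.*

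PROOF. Fix $T\ge2$. For $t\le T$ we have $r_t\le CT$, so $r_tQ_t\le K\delta_t\Lambda_T$. By (5), there is a constant $K_0$ such that $r_t\ge K_0\Lambda_T$ implies
$$\mathbb E_t[Z_t\Delta_t]\le-c\delta_t,\qquad\mathbb E_t[Z_t|\Delta_t|]\le K\delta_t.$$
The increment $I=r_{t+1}-r_t$ satisfies $I\le Z_t\Delta_t/(2r_t)$ and $|I|\le\min(C,Z_t|\Delta_t|/r_t)$. Hence $\mathbb E_tI\le-c\delta_t/r_t$ and $\mathbb E_tI^2\le K\delta_t/r_t$. It follows that $\mathbb E_te^{\kappa I}\le1$ for a small constant $\kappa>0$.

An excursion above $K_0\Lambda_T$ begins at height at most $K_0\Lambda_T+C$. By the maximal inequality for nonnegative supermartingales, it climbs a further $(3/\kappa)\ln T$ by time $T$ with probability at most $T^{-3}$. There are at most $T$ starting times, so the Borel–Cantelli lemma applies. □

When $D_\infty=\infty$, let $t_n$ be the round of the $n$-th query. A subscript $(n)$ denotes a value in round $t_n$, before the update. Thus
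$$w_{(n+1)}=w_{(n)}+\xi_n,\qquad\xi_n=\tau_{(n)}y_{(n)}x_{(n)}.$$
Let $\mathbb E^n$ denote expectation given $t_n$ and all rounds before $t_n$. Under it, the queried example has law $q\,d\mathbb P/Q$, computed with $w_{(n)}$ and $\delta_{(n)}$. Since $q|p|\le\delta$, Lemma 1(a) gives
$$\mathbb E^n|p_{(n)}|\le K(1+r_{(n)})/L_{(n)}.\tag{7}$$

Call a schedule **admissible** if $D_\infty=\infty$ and $\sum_t\delta_t^{1+\varepsilon}<\infty$ for all $\varepsilon>0$.

**LEMMA 4.** *For an admissible schedule, there is a constant $K_1$ such that $r_t\le K_1L_t$ for all large $t$. Moreover, $r_{(n)}/\ln n\to\infty$.*

PROOF. By monotonicity, $t\delta_t^2\le\sum_s\delta_s^2<\infty$. So $\ln t\le3L_t$ eventually, and Lemma 3 gives the first claim.

For every $\varepsilon>0$ we have $S_T\le\delta_T^{-\varepsilon}\sum_t\delta_t^{1+\varepsilon}$, and also $D_T\le L_TS_T$. Theorem 1 therefore gives $\ln N_T=o(L_T)$, so
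$$L_{(n)}/\ln n\to\infty.\tag{8}$$

Let $g_k=(r_{(k)}^2+A)^{1/2}$, with $A\ge1$ chosen below. By (1) and (7), there is $c_1>0$, independent of $A$, such that $g_k\le c_1L_{(k)}$ implies $\mathbb E^k\Delta_{(k)}\ge1/2$ and $\mathbb E^k|\Delta_{(k)}|\le K$. The increment $I=g_{k+1}-g_k$ satisfies
$$I=\frac{\Delta_{(k)}-I^2}{2g_k},\qquad|I|\le\min\big(C,|\Delta_{(k)}|/g_k\big).$$
In this region, therefore, $\mathbb E^kI^2\le K/g_k$, and $\mathbb E^kI\ge1/(8g_k)$ if $A$ is large. For a small constant $\kappa>0$ we obtain
$$\mathbb E^ke^{-\kappa I}\le1-\kappa/(16g_k).$$

Fix $M>2/\kappa$ and a large $n$. Put $h=M\ln n$ and $\Omega_n=\{c_1L_{(\lceil n/2\rceil)}\ge h\}$. On $\Omega_n$, for $k\ge n/2$, the cases $g_k\le h$ and $g_k>h$ together give
$$\mathbb E^ke^{-\kappa g_{k+1}}\le\Big(1-\frac{\kappa}{16h}\Big)e^{-\kappa g_k}+e^{-\kappa(h-C)}.$$
Iterating from $\lceil n/2\rceil$ and using Markov's inequality,
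$$\mathbb P(\Omega_n,\ g_n\le h/2)\le e^{\kappa h/2}\big(e^{-cn/h}+Khe^{-\kappa h}\big).$$
This is summable in $n$. By (8), $\Omega_n$ holds for all large $n$. Hence $g_n>(M/2)\ln n$ eventually, and $M$ can be arbitrarily large. □

### 4.4 The Convergence Criterion

Put $\gamma_n=1/r_{(n)}$ for $n\ge2$. We always have
$$\gamma_n\ge c/\sqrt n,\qquad\|\theta_{(n+1)}-\theta_{(n)}\|\le2C\gamma_n.\tag{9}$$
Let $\mathcal E_n$ be the event that $\max(2,\ln n)\le r_{(n)}\le K_1L_{(n)}$ and $\delta_{(n)}\le1$. It is determined by the conditioning in $\mathbb E^n$. For an admissible schedule it holds for all large $n$, by Lemma 4.

**LEMMA 5.** *Write $\theta=\theta_{(n)}$ and $\gamma=\gamma_n$, and let $\Pi_\theta$ be the projection onto $\theta^\perp$. On $\mathcal E_n$,*
$$\theta_{(n+1)}-\theta=\gamma\,\Pi_\theta\xi_n+O(\gamma^2),$$
$$\mathbb E^n\xi_n=-\frac{\nabla R(\theta)}{b(\theta)}+O\big(\gamma\ln\tfrac1\gamma\big),\qquad\mathbb E^n[\xi_n\xi_n^\top]=\frac{\langle\rho_y^2xx^\top\rangle_\theta}{b(\theta)}+O\big(\gamma\ln\tfrac1\gamma\big).$$

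PROOF. The first formula is the expansion of $(\theta+\gamma\xi_n)/\|\theta+\gamma\xi_n\|$. By Lemma 1, for a fixed Lipschitz $\varphi$,
$$\mathbb E^n\varphi=\langle\varphi\rangle_\theta/b(\theta)+O(L^{-1}\ln r),\qquad\mathbb E^n\min(|p|,1)=O(L^{-1}\ln r).$$
On $\mathcal E_n$ these errors are $O(\gamma\ln(1/\gamma))$. Replace $\tau$ by $\rho_y$ using (2), and apply Proposition 1. □

**THEOREM 2.** *For every nonincreasing schedule, exactly one of the following cases applies, and its conclusion holds almost surely.*

*(a) If $D_\infty<\infty$, then $\theta_t$ is eventually constant, and its final value is not a critical point of $R$.*

*(b) If the schedule is admissible, then $\theta_t$ converges to a local minimum of $R$.*

*(c) If $\sum_t\delta_t^{1+\varepsilon}=\infty$ for some $\varepsilon>0$, then $\theta_t$ does not converge.*

PROOF. The hypothesis of (c) implies $S_\infty=\infty$ and hence $D_\infty=\infty$. So the cases are exclusive and exhaustive.

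**Case (a).** By Theorem 1 there are finitely many updates. Fix one of the finitely many critical points $\vartheta$. The first label is always queried, so $w_2=\rho_{y_1}y_1x_1\notin\mathbb R\vartheta$ almost surely. If $w_t\notin\mathbb R\vartheta$, then $w_{t+1}\in\mathbb R\vartheta$ requires $x_t\in\operatorname{span}(w_t,\vartheta)$. This has probability zero because $d\ge3$.

**Case (b), Step 1: the noise averages out.** By Lemmas 4 and 5,
$$R(\theta_{(k+1)})-R(\theta_{(k)})=-\gamma_k\frac{\|\nabla R(\theta_{(k)})\|^2}{b(\theta_{(k)})}+\gamma_k\zeta_k+o(\gamma_k),$$
where the $\zeta_k$ are martingale differences, bounded by a constant because of (9). Call an index interval $[n,n')$ a *window* if its length $\sum_{n\le k<n'}\gamma_k$ is at most 1.

Fix $M,\epsilon>0$. Start the martingale $\sum\gamma_k\zeta_k$ at $n$. Stop it before the first term that has $\gamma_k>1/(M\ln n)$ or would make the length exceed 1. The retained terms satisfy $\sum\gamma_k^2\le1/(M\ln n)$. By the maximal Azuma–Hoeffding inequality with predictable bounds, the stopped martingale exceeds $\epsilon$ in absolute value with probability at most $2n^{-c\epsilon^2M}$. This is summable for large $M$.

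By Lemma 4, the first stopping condition never occurs once $n$ is large. So, uniformly over windows as $n\to\infty$,
$$R(\theta_{(n')})-R(\theta_{(n)})=-\sum_{n\le k<n'}\gamma_k\frac{\|\nabla R(\theta_{(k)})\|^2}{b(\theta_{(k)})}+o(1).\tag{10}$$

**Step 2: convergence to a critical point.** Suppose $R(\theta_{(n)})$ does not converge. Its increments tend to zero, and it crosses upward, infinitely often, some closed interval of positive length containing no critical value. During a crossing, $\|\nabla R\|$ is bounded below. Divide a late crossing into windows of length at least $1/2$ and one remaining window. By (10), $R$ decreases on each of the former and increases by at most $o(1)$ on the last. This is a contradiction, so $R(\theta_{(n)})$ converges.

Suppose next that $\|\nabla R(\theta_{(n)})\|\ge\epsilon$ infinitely often. By (9), each time it stays above $\epsilon/2$ on a window of length comparable to $\epsilon$. Then (10) makes $R$ fall by a fixed amount infinitely often, contradicting its convergence. Hence $\nabla R(\theta_{(n)})\to0$. The critical set is finite and the steps tend to zero, so $\theta_{(n)}$ converges to one critical point.

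**Step 3: the limit is a local minimum.** Let $\vartheta$ be a critical point at which $H=\operatorname{Hess}R(\vartheta)/b(\vartheta)$ has a negative eigenvalue. Let $\lambda>0$ be the smallest absolute eigenvalue of $H$. Write $z=\Pi_\vartheta\theta=z_-+z_+$, split according to the negative and positive eigenspaces.

Work on the event $\mathcal E_n\cap\{\|\theta_{(n)}-\vartheta\|\le\epsilon\}$, with $\epsilon$ small and $n$ large. Then $\gamma=\gamma_n\le1/\ln n$ is small. A prime denotes the value after the update. With $\chi=\|z\|^2+\gamma\ln(1/\gamma)$, Lemma 5 gives
$$\mathbb E^n[z'-z]=-\gamma Hz+O(\gamma\chi),\qquad\mathbb E^n\|z_-'-z_-\|^2\ge c_2\gamma^2.$$
The second bound holds because $\langle\rho_y^2xx^\top\rangle_\vartheta$ is positive definite on $\vartheta^\perp$. Expanding and applying Young's inequality, we obtain a constant $K_2$ such that
$$\mathbb E^n\|z'_-\|^2-\|z_-\|^2\ge\lambda\gamma\|z_-\|^2-K_2\gamma\chi^2+c_2\gamma^2,$$
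$$\mathbb E^n\|z'_+\|^4-\|z_+\|^4\le-3\lambda\gamma\|z_+\|^4+K_2\gamma\chi^4+K_2\gamma^2(\epsilon^2+\gamma^2).$$

Set $M=2K_2/\lambda$ and $V=\|z_-\|^2-M\|z_+\|^4$. We may assume $M\chi^2\le1$. Since $\chi^2\le3\big(\|z_-\|^4+\|z_+\|^4+\gamma^2\ln^2(1/\gamma)\big)$, the terms in $\|z_+\|^4$ cancel, leaving
$$\mathbb E^nV'-V\ge\gamma\|z_-\|^2(\lambda-6K_2\epsilon^2)+\gamma^2\Big(c_2-6K_2\gamma\ln^2\tfrac1\gamma-MK_2(\epsilon^2+\gamma^2)\Big).$$
For small $\epsilon$ and large $n$, this is at least $c_2\gamma^2/2\ge c/n$.

Fix a large $n_0$, and let $\sigma$ be the first $n\ge n_0$ at which the event above fails. The function $V$ is bounded on $\mathbb S$, so optional stopping gives $\sum_{n\ge n_0}\mathbb P(\sigma>n)/n<\infty$. Hence $\sigma<\infty$ almost surely. Convergence to $\vartheta$ would force $\sigma=\infty$ for some $n_0$, so it has probability zero.

**Case (c).** There is $\alpha\in(0,1)$ such that $\delta_T\ge T^{-\alpha}$ infinitely often, since otherwise every sum $\sum\delta_t^{1+\varepsilon}$ would converge. For such large $T$, Theorem 1 gives $N_T\ge cT^{1-\alpha}$, and Lemma 3 gives $\max_{t\le T}r_t\le K\ln T$. So, for a constant $K_\alpha$,
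$$\max_{k\le n}r_{(k)}\le K_\alpha\ln n\quad\text{for infinitely many }n.\tag{11}$$
We show that a run of aligned updates then turns the classifier through a fixed angle.

Let $a$ be a unit vector with $|a\cdot\theta_{(k)}|\le1/10$, and let $a'$ be its normalized projection onto $\theta_{(k)}^\perp$. In the coordinates of Lemma 1, consider the event
$$y=1,\qquad-\tfrac12\le s\le0,\qquad\omega\cdot a'\ge\tfrac12.$$
The densities are bounded above and below, and $q$ decreases in $|s|$. So the $k$-th queried example lies in this event with conditional probability at least a constant $c_0\in(0,1)$. On the event, $\tau\ge1$ and $a\cdot x\ge1/4$, so $a\cdot\xi_k\ge1/4$.

For large $n$, put $\ell=\lfloor\ln n/(2\ln(1/c_0))\rfloor$. Take at least $n/(3\ell)$ disjoint blocks of $\ell$ consecutive indices in $[n/2,n)$. At the start of each block, choose a unit vector $a$ orthogonal to the current weight vector. Call step $k$ *good* if $|a\cdot\theta_{(k)}|>1/10$ or $a\cdot\xi_k\ge1/4$.

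Given the past, a block is entirely good with probability at least $c_0^\ell\ge n^{-1/2}$. The probability that no block is entirely good is at most $e^{-\sqrt n/(3\ell)}$. So such a block exists for every large $n$.

Now take $n$ as in (11). In an entirely good block, $a\cdot\theta$ starts at 0. Either it exceeds $1/10$ in absolute value at some step, or it ends at no less than $\ell/(4K_\alpha\ln n)$. Both quantities are bounded away from zero, so $\theta_t$ is not a Cauchy sequence. □

**Remarks.** The Robbins–Monro conditions $\sum\delta_t=\infty$ and $\sum\delta_t^2<\infty$ are neither sufficient nor necessary here. The schedule $t^{-0.99}$ satisfies them and falls under (c). A schedule equal to $1/(t\ln^{3/2}t)$ for large $t$ is summable and falls under (b).

Case (c) concerns almost sure convergence of the classifier. It does not exclude convergence in probability or a good time-averaged cost.

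### 4.5 The Exact Number of Labels

**THEOREM 3.** *Let the schedule be admissible, and evaluate $b,v,\mu$ at $\theta_\infty=\lim\theta_t$. Define $u_0=0$, and let $u_t\ge0$ be the unique solution of*
$$u_t^3+3C\mu\,\delta_tu_t=u_{t-1}^3+3bv\,\delta_tL_t.$$
*Then, almost surely,*
$$N_T\sim\frac{u_T^2+2C\mu S_T}{v}.$$
*In particular,*
$$N_T\sim\Big(\frac{3bD_T}{\sqrt v}\Big)^{2/3}\ \text{ if }S_T=o(D_T^{2/3}),\qquad N_T\sim\frac{2C\mu S_T}{v}\ \text{ if }D_T^{2/3}=o(S_T).$$

PROOF. We have $\theta_t\to\theta_\infty$, $\delta_t\to0$, $r_t\to\infty$ and $\ln r_t=o(L_t)$. Hence (2), (4) and Lemma 1(b) give
$$\mathbb E_t[Z_t\Delta_t]=(v+o(1))Q_t-(2C\mu+o(1))\delta_t,\qquad r_tQ_t=(2b+o(1))\delta_tL_t.$$
By Theorem 1, $S_T=O(N_T)$ and $D_T=O(N_T^{3/2})$. Lemma 2 with $j=0$ now gives
$$r_{T+1}^2=vN_T-2C\mu S_T+o(N_T).\tag{12}$$
Lemma 2 with $j=1$, together with (3), gives
$$r_{T+1}^3+3C\mu\sum_{t\le T}\delta_tr_{t+1}=3bvD_T+J_T,\qquad J_T=o(N_T^{3/2}).\tag{13}$$
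Here we replaced $r_t$ by $r_{t+1}$ in the sum, which changes it by $O(S_T)$. By definition, the same identity holds with $u_t$ in place of $r_{t+1}$ and with no error term.

Put $Y_T=r_{T+1}^3-u_T^3$, so that $Y_0=J_0=0$. If $Y_T>0$, let $T'<T$ be the last index with $Y_{T'}\le0$. Then $r_{t+1}>u_t$ for $T'<t\le T$, and subtracting the two identities gives $Y_T\le J_T-J_{T'}$. The case $Y_T<0$ is symmetric. Therefore
$$|r_{T+1}^2-u_T^2|\le|Y_T|^{2/3}\le\Big(2\max_{t\le T}|J_t|\Big)^{2/3}=o(N_T).$$
Substituting into (12) proves the main formula.

Finally, $u_t\le(3bvD_T)^{1/3}$ for all $t\le T$. If $D_T^{2/3}=o(S_T)$, the term $u_T^2$ is negligible. If $S_T=o(D_T^{2/3})$, then $\sum_{t\le T}\delta_tu_t=o(D_T)$, so $u_T^3\sim3bvD_T$. □

## 5. RESULTS FOR PARTICULAR SCHEDULES

### 5.1 Power and Logarithmic Schedules

Evaluating $S_T$ and $D_T$ in Theorems 1 and 2 gives Table 1.

**Table 1: Almost sure behavior of CSOAL.**

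| $\delta_t$ for large $t$, up to a constant factor | Classifier | Order of $N_T$ |
|---|---|---|
| $t^{-\alpha}$, $0\le\alpha<1$ | does not converge | $T^{1-\alpha}$ |
| $(\ln t)^\beta/t$, $\beta\ge1$ | converges to a local minimum | $(\ln T)^{\beta+1}$ |
| $(\ln t)^\beta/t$, $-2<\beta<1$ | converges to a local minimum | $(\ln T)^{2(\beta+2)/3}$ |
| $(\ln t)^{-2}/t$ | converges to a local minimum | $(\ln\ln T)^{2/3}$ |
| $(\ln t)^\beta/t$ with $\beta<-2$, or $t^{-\alpha}$ with $\alpha>1$ | freezes at a noncritical point | finite |

### 5.2 The Adaptive Sampling Factor of Zhao and Hoi

**COROLLARY 1.** *Let $\delta_t=\delta_0/(t+1)$. Almost surely, $\theta_t$ converges to a local minimum $\theta_\infty$ of $R$, and*
$$\frac1T\sum_{t\le T}\rho_{y_t}m_t\to R(\theta_\infty),\qquad N_T\sim\left(\frac{3\,\delta_0\,b(\theta_\infty)}{2\sqrt{v(\theta_\infty)}}\right)^{2/3}(\ln T)^{4/3}.$$
*Suppose also that the cost-optimal rule is linear, meaning that $\operatorname{sign}(\rho f_{+1}(x)-f_{-1}(x))=\operatorname{sign}(\theta^*\cdot x)$ for some $\theta^*\in\mathbb S$ and all $x$. Then $\theta_\infty=\theta^*$ and $v(\theta_\infty)=\rho$. The limiting online cost is then the minimum over all measurable classifiers.*

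PROOF. The schedule is admissible, with $S_T\sim\delta_0\ln T$ and $D_T\sim\frac12\delta_0\ln^2T$. Theorems 2 and 3 give the convergence and the label count. The limit of the online cost follows from the strong law for bounded martingale differences.

In the linear case, Proposition 1 shows that for $\theta\ne\pm\theta^*$,
$$-\theta^*\cdot\nabla R(\theta)=\int_{\mathbb S\cap\theta^\perp}|\rho f_{+1}-f_{-1}|\,|\theta^*\cdot x|\,dx>0.$$
So the only critical points are $\pm\theta^*$, and $-\theta^*$ is the strict maximum. On the boundary of $\theta^*$ we have $f_{-1}=\rho f_{+1}$, which gives $v=(\rho^2+\rho)/(1+\rho)=\rho$. □

**Remark.** By Lemma 1, a fixed nonzero weight vector would request on the order of $(\ln T)^2$ labels under this schedule. The smaller exponent $4/3$ arises because the norm grows like $\sqrt{N_T}$, by (12), which suppresses later queries.

## 6. CONCLUSIONS

We characterized the nonincreasing schedules under which CSOAL converges to a local minimum of the misclassification cost, and we determined how many labels they use. The heuristic decay proposed in [12] is the only power law with this property, and it uses $\Theta((\ln T)^{4/3})$ labels.

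The results are asymptotic and assume smooth overlapping classes, so they do not cover separable data or the sparse features used for URLs. When the cost-optimal rule is not linear, they guarantee a local minimum only. Finite-time bounds and data-dependent schedules remain open.
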